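# A Short Proof That Fisher's Market Clearing Prices Can Be Computed in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Orlin's theorem that an equilibrium of a linear Fisher market can be computed in strongly polynomial time. The running time is $O((n^2\log n)(m+n\log n))$, the same as Orlin's, where $n$ is the number of buyers and goods and $m$ is the number of positive utilities. In particular, it is $O(n^4\log n)$. The algorithm changes prices through a single procedure, which consists of one shortest path computation. A cut inequality shows that this procedure never lifts a price above its equilibrium value. Consequently, restarting the scaling algorithm, which is the hard part of the original proof, reduces to one loop of calls to that procedure.

## 1 Introduction

Fisher's market model dates from 1891 (see [1]). Buyers with fixed budgets compete for divisible goods, and one seeks prices at which all the money is spent and all the goods are sold. For linear utilities, Eisenberg and Gale [4] showed that such prices exist, and Devanur et al. [2] found them with a combinatorial polynomial time algorithm.

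Orlin [10] gave the first strongly polynomial algorithm. It moves money in units of a parameter $\Delta$ that is repeatedly halved, as in the method of Edmonds and Karp [3]. Halving alone is not strongly polynomial, so the algorithm must sometimes jump to a much smaller $\Delta$ and construct a solution at the new scale. Most of the work in Orlin's proof goes into this jump. We show that very little is needed for it.

### 1.1 The model and the theorem

Let $B$ be the set of buyers and $G$ the set of goods. Buyer $i$ has a budget $e_i>0$ and a utility $U_{ij}\ge 0$ for the whole of good $j$. The data are rational. A pair $(i,j)$ with $U_{ij}>0$ is an *edge*, directed from $i$ to $j$. Let $V=B\cup G$, let $n=|V|$, and let $m$ be the number of edges. As in [10], every node of $V$ is assumed to meet an edge.

An *equilibrium* consists of prices $p_j>0$ and amounts spent $x_{ij}\ge0$ such that:

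- $\sum_j x_{ij}=e_i$ for each buyer $i$;
- $\sum_i x_{ij}=p_j$ for each good $j$;
- $x_{ij}>0$ only if $j$ maximizes buyer $i$'s *bang-per-buck* $U_{ij}/p_j$.

**Theorem 1.1 (Orlin [10]).** *Under the assumptions above, an equilibrium can be computed with $O((n^2\log n)(m+n\log n))$ arithmetic operations and comparisons, on numbers whose size is polynomial in the size of the input.*

Our proof uses only three outside results.

- **Existence** [4]. Every market as above has an equilibrium.
- **Shortest paths** [5]. Dijkstra's algorithm finds a shortest path tree in $O(m+n\log n)$ time in a network with $n$ nodes, $m$ arcs and nonnegative lengths. We use it with lengths at least 1 that are multiplied along a path. This is the same algorithm with products in place of sums.
- **Maximum flows** [8]. A maximum flow in an $n$-node network can be found with $O(n^3)$ additions, subtractions and comparisons. We use this once, after the equilibrium prices are known.

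### 1.2 Other strongly polynomial algorithms

Végh [11] treated the linear Fisher market as a flow problem with separable convex costs. His bound, $O(n^4+n^2(m+n\log n)\log n)$, agrees with Orlin's on dense markets. His jump solves a trial problem on the edges identified so far and measures its error with the Floyd–Warshall algorithm. A proximity argument then shows that progress is made.

Garg and Végh [7] solved the more general linear exchange market, with a much larger running time. Their jump approximately solves a linear program. Garg, Taherijam and Vazirani [6] recently extended Orlin's algorithm to Arctic auctions, retaining its perturbation and adapting its restart subroutine. Wang [12] gave an alternative to Végh's algorithm for spending constraint utilities. We know that thesis only from its abstract and do not compare with it in detail.

### 1.3 Contributions of this paper

The contribution is the proof, and its main new step is Lemma 3.3. That lemma shows that one stopping rule for price increases keeps all prices at or below equilibrium, both within a scaling phase and after all spending has been discarded. This has three consequences.

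i. The jump needs no procedure of its own. In [10], tentative price vectors are computed for the separate components, recomputed for a common scale, combined, and supplied with a new allocation. Here each price increase is simply kept. The four procedures MakeFertile, GetParameter, GetPrices and GetAllocations disappear, together with their analysis (Lemmas 4.2–4.7 of [10]).

ii. A scaling phase is one pass over the components, and nothing is repaired between phases.

iii. There is no need to perturb the utilities, to compute basic solutions, or to pass to a limit.

Most of the ingredients are due to others. Raising the prices of a reachable set by a common factor, while approaching equilibrium from below, comes from Devanur et al. [2]. From Orlin [10] we take the scaling scheme, the form of the initial prices, abundant edges, and the observation that an overpriced ("fertile") component soon meets an abundant edge. Our stopping rule is adapted from the one in his procedure SpecialPrice. Contracting an abundant edge and starting again comes from his minimum cost flow algorithm [9]. Garg and Végh [7] also restart after each newly identified edge, and our Lemmas 2.1 and 2.2 adapt the comparison of price ratios by which they identify such edges.

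### 1.4 Overview of the algorithm

The algorithm maintains a partition of $V$ into *blocks*. Within a block, the prices already have their equilibrium ratios. Each *round* discards all spending and then raises prices once from each block, using the stopping rule. Let $\Delta_0$ be the largest amount by which the budgets in a block then exceed its prices. The stopping rule guarantees that in some block the prices exceed the budgets by at least $\Delta_0/(2n)$.

Prices never fall, so that block must receive money from outside. After $O(\log n)$ scaling phases, some edge between two blocks carries so much money that the blocks can be merged. There are at most $n$ rounds.

## 2 Preliminaries

Fix an equilibrium $(p^*,x^*)$. It is used only in the analysis.

The algorithm gives each node $v$ a *label* $\pi_v>0$. The label of a good is its price, and the label of a buyer is a price per unit of utility. The *slack* of an edge is
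$$\ell_{ij}=\frac{\pi_j}{U_{ij}\,\pi_i},$$
and the edge is *tight* if $\ell_{ij}=1$.

The equilibrium labels are $\pi^*_j=p^*_j$ and $\pi^*_i=\min\{p^*_j/U_{ij}:U_{ij}>0\}$. Their slacks satisfy $\ell^*_{ij}\ge1$, with equality when $x^*_{ij}>0$. Put $\lambda_v=\pi^*_v/\pi_v$. Then
$$\ell^*_{ij}=\ell_{ij}\,\lambda_j/\lambda_i. \tag{1}$$

A *state* consists of labels $\pi$, a partition of $V$ into blocks, and a *flow* $x_{ij}\ge0$ on each edge. Only *cross edges*, those joining different blocks, may carry positive flow. The state is *valid* if the following hold.

i. Every edge has slack at least 1, and every edge with positive flow is tight.

ii. Each block is connected by its tight edges (ignoring directions), and $\lambda$ is constant on it.

iii. $\pi\le\pi^*$.

For $S\subseteq V$, let $e(S)$ be the total budget of the buyers in $S$. Let $p(S)$ and $p^*(S)$ be the total current price and the total equilibrium price of the goods in $S$. The *excess* of a union $S$ of blocks is
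$$b(S)=e(S)-p(S)+(\text{flow entering }S)-(\text{flow leaving }S).$$
It may be negative, and it is the sum of the excesses of the blocks in $S$. Since $e(V)=p^*(V)$, every valid state has
$$b(V)=p^*(V)-p(V)\ge0, \tag{2}$$
with equality only if the current prices are $p^*$.

**Lemma 2.1** *Suppose that a state satisfies (i) and (ii). For $t>0$, let $S=\{v:\lambda_v\ge t\}$ and $T=V\setminus S$, and let $f$ be the total flow on edges from $T$ to $S$. Then no tight edge goes from $S$ to $T$, and*
$$b(S)\ \ge\ p^*(S)-p(S)+f,\qquad b(T)\ \le\ p^*(T)-p(T)-f.$$
*Moreover, if $T$ is nonempty, then it contains a good.*

**Proof.** By (ii), $S$ and $T$ are unions of blocks. By (1), an edge from $S$ to $T$ has $\ell_{ij}>\ell^*_{ij}\ge1$, so it is not tight and carries no flow. Hence
$$b(S)=e(S)-p(S)+f,\qquad b(T)=e(T)-p(T)-f.$$
An edge from $T$ to $S$ has $\ell^*_{ij}>\ell_{ij}\ge1$, so $x^*_{ij}=0$. Thus at equilibrium the buyers in $T$ spend their budgets on goods in $T$. This proves the last claim and gives $e(T)\le p^*(T)$. Since $e(V)=p^*(V)$, it also gives $e(S)\ge p^*(S)$. ■

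Given $\Delta>0$, call an edge *abundant* if $x_{ij}>n\Delta$.

**Lemma 2.2** *Suppose that the state is valid and that every block has excess at most $\Delta$. If $(i,j)$ is abundant, then $\lambda_i=\lambda_j$.*

**Proof.** The edge is tight, so $\lambda_j\ge\lambda_i$ by (1). If $\lambda_j>\lambda_i$, apply Lemma 2.1 with $t=\lambda_j$. The edge goes from $T$ to $S$, and $p^*(S)\ge p(S)$ by (iii). Therefore $x_{ij}\le f\le b(S)\le n\Delta$, a contradiction. ■

## 3 The Δ-scaling phase

### 3.1 The initial state

Initially each node is a block, the flow is zero, and
$$\pi_i=\frac{e_i}{\sum_j U_{ij}}\quad(i\in B),\qquad \pi_j=\max_i\, U_{ij}\pi_i\quad(j\in G).$$

**Lemma 3.1** *The initial state is valid.*

**Proof.** Conditions (i) and (ii) are immediate. If $x^*_{ij}>0$, then $x^*_{ij}\le p^*_j=U_{ij}\pi^*_i$. Summing over $j$ gives $e_i\le\pi^*_i\sum_jU_{ij}$, so $\pi_i\le\pi^*_i$ for each buyer. For each good, $\pi_j\le\max_iU_{ij}\pi^*_i\le\pi^*_j$. ■

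### 3.2 The residual network and price increases

The *residual network* has the blocks as its nodes. Each cross edge $(i,j)$ gives a *forward arc* of length $\ell_{ij}$ from the block of $i$ to the block of $j$. If $x_{ij}>0$, it also gives a *backward arc* of length 1 in the opposite direction. The length of a path is the product of the lengths of its arcs.

Fix a block $H$. Let $d(K)$ be the distance from $H$ to block $K$. Thus $d(H)=1$, and $d(K)=\infty$ if $K$ cannot be reached. For $q\ge1$, consider multiplying the labels in each block $K$ by $\max\{1,q/d(K)\}$, and let $b^q$ denote the resulting excesses. As $q$ grows, the labels in $H$ rise, and those in $K$ start to rise with them when $q=d(K)$. We stop as soon as some block $K$, possibly $H$ itself, satisfies
$$d(K)\le q\qquad\text{and}\qquad b^q(H)+2n\,b^q(K)\le0. \tag{3}$$

```
Procedure Raise(H)
begin
  compute the distances d and a shortest path tree from H;
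  θ := the least q ≥ 1 at which some block satisfies (3);
  choose one such block and call it the target;
  multiply the labels in each block J by max{1, θ/d(J)};
end
```

The procedure lowers no label and increases no excess.

**Lemma 3.2** *In a valid state, Raise(H) is well defined, takes $O(m+n\log n)$ time, and preserves (i) and (ii). Afterwards, the tree path from $H$ to any block $K$ with $d(K)\le\theta$ uses only tight edges.*

**Proof.** For $q\ge d(K)$ we have $b^q(K)=b(K)-(q/d(K)-1)\,p(K)$. On this range, the second condition in (3) is therefore a linear inequality in $q$. Its least solution, if there is one, can be found in constant time for each $K$. There is a solution whenever $K$ is reachable and contains a good. Such a block exists because every buyer meets an edge. So $\theta$ exists, and the time is dominated by the shortest path computation.

Write $\mu(J)=\max\{1,\theta/d(J)\}$. Labels within a block are multiplied by a common factor, which preserves (ii) and the slacks inside blocks. A cross edge of slack $\ell$ from block $J$ to block $L$ gets the new slack $\ell\,\mu(L)/\mu(J)$. This is at least 1, because $\ell\ge1$ and $d(L)\le\ell\,d(J)$.

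If the edge carries flow, then $J$ and $L$ are joined in both directions by arcs of length 1. Hence $d(J)=d(L)$, and the edge stays tight. If the edge is a forward arc on a tree path as in the statement, then $d(L)=\ell\,d(J)\le\theta$, and its new slack is 1. ■

The next lemma is the heart of the proof. Its hypothesis on the flow holds trivially when $x=0$.

**Lemma 3.3** *Suppose that the state is valid and that every positive flow $x_{ij}$ is at least $b(H)/2$. Then the state after Raise(H) is valid.*

**Proof.** Only (iii) remains to be shown. Labels and excesses below are those after the call. Put $\beta=b(H)$. Every positive flow is at least $\beta/2$, since the excess of $H$ did not increase.

Suppose that $T=\{v:\lambda_v<1\}$ is nonempty, and apply Lemma 2.1 with $t=1$. Since $T$ contains a good, $p^*(T)<p(T)$. Hence
$$b(T)<-f. \tag{4}$$

Condition (iii) held before the call, so the labels of each block $K\subseteq T$ increased. Thus $1=d(H)\le d(K)<\theta$. For each such $K$, and also for $K=H$, condition (3) fails for all $q\in[d(K),\theta)$. By continuity, $\beta+2n\,b(K)\ge0$. It follows that
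$$\beta\ge0,\qquad\text{and}\qquad b(K)\ge-\frac{\beta}{2n}\quad\text{for each block }K\subseteq T.$$

If $H\subseteq T$, then $b(T)\ge\beta-\beta/2\ge0$, which contradicts (4).

Otherwise, consider the tree path from $H$ to a block of $T$. It uses only tight edges, and one of its arcs enters $T$. By Lemma 2.1, this cannot be a forward arc. So it reverses an edge that carries flow out of $T$, and $f\ge\beta/2$. Then $b(T)\ge-\beta/2\ge-f$, which again contradicts (4). ■

### 3.3 Augmenting paths

To *send* $\Delta$ along a path, add $\Delta$ to the flow on each edge used forward, and subtract $\Delta$ from the flow on each edge used backward. This moves $\Delta$ units of excess from the first block of the path to the last, and changes no other excess.

```
Procedure Phase(Δ)
begin
  for each block H, in any order, do
    Raise(H);
    if b(H) > Δ, then send Δ along the tree path from H to the target;
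  endfor
end
```

**Lemma 3.4** *Suppose that the state is valid, that all flows are integer multiples of $\Delta$, and that every block has excess at most $2\Delta$. Then Phase(Δ) preserves these three properties, and it ends with every block having excess at most $\Delta$.*

**Proof.** Suppose that the properties hold when the turn of $H$ begins. Every positive flow is at least $\Delta\ge b(H)/2$. By Lemma 3.3, the properties still hold after Raise(H).

If now $b(H)>\Delta$, then the target $K$ has $b(K)<0$ by (3). The tree path uses only tight edges, and each edge used backward carries at least $\Delta$. So sending $\Delta$ keeps the state valid and the flows multiples of $\Delta$. It leaves $b(H)\le\Delta$ and $b(K)<\Delta$.

Thus each block has excess at most $\Delta$ after its own turn, and no later step lifts that excess above $\Delta$. ■

## 4 The strongly polynomial algorithm

### 4.1 The algorithm RaiseAndMerge

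A *round* is one execution of the outer loop below.

```
Algorithm RaiseAndMerge(e, U)
begin
  start from the initial state of Section 3.1;
  loop
    for each block H, in any order, do Raise(H);
    if p(V) = e(V), then return the current prices;
    Δ := max{b(H) : H is a block};
    repeat
      Δ := Δ/2;
      Phase(Δ);
    until some edge is abundant;
    merge the two blocks joined by one abundant edge, and set x := 0;
  endloop
end
```

### 4.2 Correctness and running time

**Lemma 4.1** *Suppose that a round starts in a valid state with $x=0$. Then either it returns $p^*$, or it performs at most $4\log_2n+1$ phases and ends in a valid state with $x=0$ and one block fewer.*

**Proof.** By Lemma 3.3, the opening calls of Raise keep the state valid. Just after Raise(H), its target $K$ satisfies
$$b(H)+2n\,b(K)\le0.$$
The remaining opening calls increase no excess, so this inequality still holds when they are finished.

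If now $p(V)=e(V)$, then the prices are $p^*$ by (2). Otherwise $b(V)>0$, so the largest excess $\Delta_0$ of a block is positive. Let $H$ attain it, and let $K$ be the target of $H$. Since $x=0$, the inequality above gives
$$e(K)-p(K)\le-\frac{\Delta_0}{2n}. \tag{5}$$
Prices never fall, so (5) holds for the rest of the round.

Lemma 3.4 applies to each phase in turn. After the $k$-th phase, the state is valid and every block has excess at most $\Delta=\Delta_0/2^k$. Suppose that no edge is abundant at this point. Then at most $mn\Delta$ units of flow enter $K$, and (2) and (5) give
$$0\ \le\ b(V)\ \le\ n\Delta+b(K)\ \le\ n\Delta+mn\Delta-\frac{\Delta_0}{2n}.$$
Hence $2^k\le2n^2(m+1)\le n^4$, where we used $m\le n^2/4$ and $n\ge2$. So an abundant edge appears within $4\log_2n+1$ phases.

That edge is a tight cross edge, and by Lemma 2.2 its ends have the same value of $\lambda$. Merging their blocks therefore preserves (ii). Setting $x=0$ preserves (i) and (iii). ■

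**Proof of Theorem 1.1: correctness and number of operations.** By Lemmas 3.1 and 4.1, the algorithm returns $p^*$ within $n$ rounds. It performs $O(n\log n)$ phases and calls Raise $O(n^2\log n)$ times. By Lemma 3.2, this takes $O((n^2\log n)(m+n\log n))$ operations.

To find the amounts spent, join a source to each buyer $i$ with capacity $e_i$, and join each good $j$ to a sink with capacity $p^*_j$. Include each edge of maximum bang-per-buck at $p^*$, with capacity $e(V)$. The vector $x^*$ gives a flow that saturates all source and sink arcs. Hence every maximum flow saturates them, and forms an equilibrium together with $p^*$. Computing one takes $O(n^3)$ operations, which is within the bound. ■

### 4.3 The size of the numbers

**Proof of Theorem 1.1: size of the numbers.** For a fraction $a/c$ in lowest terms, let $h(a/c)=\log_2\max\{|a|,|c|\}$. Then
$$h(\alpha+\gamma z)\le h(z)+h(\alpha)+h(\gamma)+1. \tag{6}$$
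Call a number *short* if its size $h$ is bounded by a fixed polynomial in the input size. If two nodes are connected by tight edges, the ratio of their labels is a product of fewer than $n$ utilities and reciprocals of utilities, so it is short.

The initial labels are short. We claim that each later label, and each value of $\Delta$, has the form $\alpha+\gamma z$, where $\alpha$ and $\gamma$ are short and $z$ is an earlier label or an earlier value of $\Delta$. This is clear when $\Delta$ is halved. It holds for $\Delta_0=e(H)-p(H)$ because, by (ii), $p(H)$ is a short multiple of any label in $H$.

Now consider Raise(H) with target $K$, and fix a node $w\in K$. After the call, the blocks at distance at most $\theta$ are connected by tight edges, and no other label has changed. So each changed label is a short multiple of the new $\pi_w$, and it suffices to consider $\pi_w$. If $\theta=d(K)$, then $\pi_w$ did not change. Otherwise the second inequality in (3) holds with equality, which at the new prices reads
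$$p(H)+2n\,p(K)=e(H)+2n\,e(K)+r\Delta.$$
Here $r\Delta$ collects the flow terms, and it is absent in the opening calls of a round.

Each phase sends flow at most $n$ times, so no edge carries more than $n\Delta_0\le2n^5\Delta$. Thus $r$ is a short integer. The left side is a short multiple of $\pi_w$. It is nonzero, since otherwise the inequality would not depend on $q$ and would already hold at $q=d(K)$. Solving for $\pi_w$ proves the claim.

There are $O(n^2\log n)$ updates of the label vector and of $\Delta$. By (6), each adds at most a fixed polynomial to the largest size seen so far. So all labels and all values of $\Delta$ have polynomial size, and hence so do the flows. Slacks, path lengths, excesses and the candidates for $\theta$ are given by formulas of polynomial length in these numbers and the data. Finally, the maximum flow computation applies only $O(n^3)$ additions and subtractions to capacities of polynomial size. ■

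## 5 Summary

We have proved Orlin's strongly polynomial bound for the linear Fisher market with one price-raising procedure and one cut inequality. The inequality shows both that abundant edges can be contracted and that prices never pass their equilibrium values. The second fact lets the algorithm discard its flow after each contraction and find the next scale simply by raising prices. The running time matches that of [10] and does not improve on it.
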